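# Sharp asymptotic thresholds for the low rank plus sparse decomposition of synthetic aperture radar data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the separation of synthetic aperture radar (SAR) echoes by robust principal component analysis (RPCA). Leibovich, Papanicolaou and Tsogka derived a necessary range for the weight of the sparse term. We ask which weights actually separate the data, and what RPCA returns for them. We consider noiseless data from one moving and finitely many stationary point targets, in the limit of fine sampling and long monotone range walk.

Suppose that the compressed pulse is positive on a bounded interval and zero elsewhere, and that the stationary targets migrate much less than the moving one. The largest admissible weight, in natural units, is then $1/\mathcal C^+(2)$, whatever the shape of the pulse. Here $\mathcal C^+$ is the Fourier extremal quantity that Carneiro, Milinovich and Soundararajan introduced to bound gaps between primes. For resolved stationary targets without migration we also find the smallest weight. Between the two thresholds, separation is exact when the traces occupy different columns and is not exact when they cross. For such targets and a Gaussian pulse, the error converges to an explicit matrix over a wide range of weights, which includes the one recommended by those authors. Finally, for compactly supported pulses and uniform motion, we show that without the baseband transformation the upper threshold depends on the arithmetic of the Doppler shift.

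## 1 Introduction

### 1.1 Synthetic aperture radar imaging

A SAR platform emits pulses along its flight path and records the echoes. After pulse and range compression these form a matrix, with rows indexed by slow time and columns by fast time. A stationary target leaves a nearly vertical trace in this matrix, and a target moving in range leaves a slanted one. The two kinds of echoes must be imaged differently, so it is useful to separate them first. Borcea, Callaghan and Papanicolaou [2] proposed RPCA for this purpose. Leibovich, Papanicolaou and Tsogka [1] studied how its one parameter should be chosen.

### 1.2 The SAR data matrix

We measure fast time in units of the pulse width and sample it at $t_j=j\beta$, $j\in\mathbb Z$. There are $n$ pulses. The baseband data matrix of [1] is $D=L_0+S_0$, where

$$
(S_0)_{ij}=f(t_j-x_i),\qquad (L_0)_{ij}=\sum_{k=1}^K\sigma_k e^{\mathrm i\phi_{ki}}f(t_j-\tau_{ki}). \tag{1.1}
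$$

Here $x_i$ is the delay of the moving target at pulse $i$. Its reflectivity is normalized to one. Its phase has been removed by multiplying each row by a unimodular number, which does not affect RPCA. The number $K$ and the reflectivities $\sigma_k\ne0$ of the stationary targets are fixed. Their *migration* is $m=\max_{k,i,i'}|\tau_{ki}-\tau_{ki'}|$.

A compressed pulse is an autocorrelation. We therefore take $f$ real, even and continuous, with $\hat f\ge0$ and $f(0)=1$, and consider two cases.

- A *compact pulse* is positive on $(-1,1)$ and zero elsewhere. An example is the triangle $(1-|t|)_+$, which is the compressed rectangular pulse.
- The *Gaussian pulse* $f(t)=e^{-t^2/2}$ is the one used in [1, 2].

The trajectory is $x_i=\kappa X(i/n)$, where $X\in C^1[0,1]$ is fixed and $X'>0$. Decreasing delays are covered by reversing the rows. We set

$$
\alpha=\min_i\,(x_{i+1}-x_i),\qquad N=n\alpha .
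$$

The motion is *uniform* if $X$ is affine, and then $N$ is the range walk in pulse widths. All limits are taken as $n\to\infty$ with

$$
N\to\infty,\qquad \alpha\to0,\qquad \beta\to0. \tag{1.2}
$$

This is the regime of long traces in which sums are well approximated by integrals. Constants may depend on the fixed data of the problem, but not on $n$.

### 1.3 Robust principal component analysis

RPCA minimizes $\sum_k s_k(L)+\eta\sum_{ij}|S_{ij}|$ subject to $L+S=D$, where $s_k$ are the singular values. We use the normalization

$$
\|A\|_*=\sqrt{\alpha\beta}\sum_k s_k(A),\qquad \|A\|_1=\alpha\beta\sum_{ij}|A_{ij}|,\qquad \lambda=\frac{\eta}{\sqrt{\alpha\beta}} .
$$

The problem is then to minimize

$$
J(L)=\|L\|_*+\lambda\|D-L\|_1 .
$$

Minimizers exist by weak compactness in $\ell^2$, and our statements hold for every minimizer. We write

$$
H=L-L_0=S_0-S,\qquad \mathcal E=\frac{\|H\|_1}{\|S_0\|_1},
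$$

and note that $\|S_0\|_1\sim N\|f\|_1$. We say that RPCA *separates* the data if $\mathcal E\to0$.

In [1] the cost of putting a whole trace into $L$ is compared with the cost of putting it into $S$. This gives the range $\lambda_{\min}\le\lambda\le\lambda_{\max}$, whose ends are the ratios $\|A\|_*/\|A\|_1$ for one stationary and one uniformly moving target. Asymptotically (see Section 3.1),

$$
\lambda_{\min}=\frac{\|f\|_2}{\sqrt N\,\|f\|_1},\qquad \lambda_{\max}=\frac1{\|f\|_1}. \tag{1.3}
$$

The authors recommend the geometric mean $\lambda^*$, which is of order $N^{-1/4}$, and point out that their condition is only necessary. The tensor method of [3] uses the same criterion.

General recovery theorems do not decide the matter. That of Candès, Li, Ma and Wright [4] needs a random support. Those of Chandrasekaran, Sanghavi, Parrilo and Willsky [5] and of Hsu, Kakade and Zhang [6] are deterministic, but need singular vectors that are spread out compared with the support of $S_0$. This fails here, because the stationary and moving echoes have the same width. For instance, [6] requires that the number of nonzero entries in a row of $S_0$, times the largest entry of the projection on the row space of $L_0$, be less than one. For a compact pulse and one stationary target without migration, this product tends to $2/\|f\|_2^2>1$.

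### 1.4 Summary of main results

In the regime (1.2) we obtain the following.

1. For compact pulses and $m=o(N)$, the upper threshold is $1/\mathcal C$, where $\mathcal C$ is the constant $\mathcal C^+(2)$ of [7]. It is strictly smaller than $\lambda_{\max}$ (Theorem 1).
2. For compact pulses and a resolved background, defined in Section 2.3, the lower threshold is $1/(\sqrt N\|f\|_2)$. Between the thresholds the error is zero for traces in different columns, and of exact order $1/N$ for crossing traces (Theorem 2).
3. For the Gaussian pulse and a resolved background, the error matrix has an explicit limit when $N^{-1/2}\ll\lambda\le(1-\epsilon)/(\mathcal C\sqrt{2\log N})$. Above this range, as long as $\lambda\to0$, the constant $\mathcal C$ gives the exponential rate of the error (Theorem 3).
4. For the original, modulated data with a compact pulse, uniform motion and a finely sampled carrier, the upper threshold is $q\sin(\pi/2q)/\mathcal C$ when the carrier phase advances by $\pi p/q$ per pulse (Theorem 4).

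Section 2 states these results and Section 3 proves the first two. The appendices contain the other two proofs and bounds for $\mathcal C$.

## 2 Robust PCA for SAR data separation

Throughout, $\epsilon\in(0,1)$ is fixed.

### 2.1 The extremal constant

For $h(u)=\int F(\xi)e^{-2\pi\mathrm i\xi u}\,d\xi$ with $F\in L^1$, let $\|h\|_{\mathcal A}=\|F\|_1$. This norm is submultiplicative, dominates the supremum norm, and is invariant under dilation. Our pulses have $\|f\|_{\mathcal A}=1$. Define

$$
\ell(h)=\int_{-1}^1h-\int_{|u|>1}|h|,\qquad \mathcal C=\sup_h\frac{\ell(h)}{\|h\|_{\mathcal A}}, \tag{2.1}
$$

where the supremum is over nonzero, real, even, compactly supported $h$ with $\|h\|_{\mathcal A}<\infty$.

We have $\ell(h)=F(0)-2\int_{|u|>1}h_+$. Hence $\mathcal C$ is the value at $A=2$ of

$$
\mathcal C^+(A)=\sup_F\frac1{\|F\|_1}\Big(F(0)-A\int_{|u|>1}(\hat F)_+\Big),
$$

where $F$ is real, even, continuous and integrable. This is Extremal Problem 2 of Carneiro, Milinovich and Soundararajan [7]. They show that the supremum is unchanged if one requires $\hat F\in C_c^\infty$ [7, §4.1], and use it to bound prime gaps under the Riemann hypothesis. Numerical methods for it are developed in [8]. We know of no closed form for $\mathcal C$. Appendix A gives

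$$
1.22<\mathcal C<1.45 .
$$

The constant arises as follows. Moving a small multiple of $h(t-x)$ from $S$ to $L$ saves $\lambda\ell(h)$ per unit length of the trace and costs $\|h\|_{\mathcal A}$. The criterion of [1] tests only $h=f$.

### 2.2 The largest admissible weight

**Theorem 1.** *Let $f$ be a compact pulse.*

*(a) If $\lambda\le(1-\epsilon)/\mathcal C$, then*

$$
\mathcal E=O\Big(\frac1\lambda\sqrt{\frac{m+1}N}+\frac{m+1}N\Big).
$$

*In particular, RPCA separates the data if also $\lambda\sqrt{N/(m+1)}\to\infty$.*

*(b) If $\lambda\ge(1+\epsilon)/\mathcal C$, then $\liminf\mathcal E>0$, whatever the background.*

No assumption is made on the phases or the spacing of the stationary targets. In the original units the threshold is $\eta=\sqrt{\alpha\beta}/\mathcal C$, so it is set by the slowest range rate along the aperture.

Every compact pulse has $\|f\|_1\le1$ by an inequality of Boas and Kac [9], with equality for the triangle. Thus $\lambda_{\max}$ exceeds the true threshold by at least the factor $\mathcal C$.

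### 2.3 The smallest weight and the effect of crossings

We call the background *resolved* if the following conditions hold.

- There is no migration: $\tau_{ki}=\tau_k$.
- The phase histories are asymptotically orthogonal: $n^{-1}\sum_i e^{\mathrm i(\phi_{ki}-\phi_{li})}\to0$ for $k\ne l$.
- For a compact pulse, $|\tau_k-\tau_l|\ge2$ for $k\neq l$, and the $\tau_k$ may depend on $n$. For the Gaussian pulse, the $\tau_k$ are fixed and distinct.

Set $\lambda_-=1/(\sqrt N\|f\|_2)$.

**Theorem 2.** *Let the background be resolved. Suppose that the pulse is compact, or that it is Gaussian and $K=1$.*

*(a) If $\lambda\le(1-\epsilon)\lambda_-$, then $\liminf\mathcal E>0$.*

*(b) If the pulse is compact and $(1+\epsilon)\lambda_-\le\lambda\le(1-\epsilon)/\mathcal C$, then $\mathcal E=O(1/N)$. If moreover no $\tau_k$ lies in $(x_1-2,x_n+2)$, then $\mathcal E=0$ for large $n$. If instead some $\tau_k$ lies in $[x_1,x_n]$, then $\mathcal E\ge c/N$ for large $n$, with $c>0$.*

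*(c) If the pulse is Gaussian and $\lambda\ge(1+\epsilon)\lambda_-$, then $\mathcal E\to0$ if and only if $\lambda\to0$.*

For the triangular pulse the true range thus runs from $\frac32\lambda_{\min}$ to $\lambda_{\max}/\mathcal C$. For the Gaussian pulse it starts at $\sqrt2\,\lambda_{\min}$, and no fixed fraction of $\lambda_{\max}$ belongs to it.

### 2.4 The error for the Gaussian pulse

Write $f_x=f(\cdot-x)$, and let $\mathcal V$ be the complex span of $f_{\tau_1},\dots,f_{\tau_K}$. Let $g_x$ be the best $L^1(\mathbb R)$ approximation of $f_x$ from $\mathcal V$. By Lemma 7 it is unique, and it interpolates $f_x$ at $K$ points $\xi_1,\dots,\xi_K$ that do not depend on $x$. Put

$$
H^\circ_{ij}=g_{x_i}(t_j),\qquad \lambda_G=\frac1{\mathcal C\sqrt{2\log N}} .
$$

**Theorem 3.** *Let the pulse be Gaussian and the background resolved, with any fixed $K$.*

*(a) If $\lambda\sqrt N\to\infty$ and $\lambda\le(1-\epsilon)\lambda_G$, then $\|H-H^\circ\|_1\to0$. For uniform motion with $X(0)<0<X(1)$,*

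$$
N\mathcal E\to\frac1{\sqrt{2\pi}}\int\|g_x\|_1\,dx ,
$$

*and this limit is $\sqrt{2\pi}$ when $K=1$.*

*(b) If $\lambda\ge\lambda_G$ and $\lambda\to0$, then*

$$
\log\mathcal E\sim-\frac1{2\,\mathcal C^2\lambda^2}.
$$

The weight $\lambda^*$ of [1] lies in the range of part (a). Throughout that range the limiting error depends neither on the weight nor on the stationary reflectivities. For one stationary target at delay $\tau$, the sparse part equals

$$
f(t_j-x_i)-f(x_i-\tau)f(t_j-\tau)
$$

up to an error that tends to zero in $\|\cdot\|_1$. In general, the limiting sparse part vanishes on the lines $x=\tau_k$ and $t=\xi_k$. RPCA therefore cuts the moving trace at each crossing.

### 2.5 Baseband transformation and RPCA

The original data matrix is obtained from (1.1) by omitting the phases and replacing $f(t)$ by $\cos(\omega t)f(t)$, where $\omega$ is the carrier frequency.

**Theorem 4.** *Consider the original data matrix for a compact pulse and uniform motion. Suppose that $\omega\beta\to0$ and $\omega\alpha=\pi p/q$, with fixed coprime positive integers $p,q$. Then Theorem 1 holds with $1/\mathcal C$ replaced by*

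$$
\frac{q\sin(\pi/2q)}{\mathcal C}.
$$

The quantity $\omega\alpha/2\pi$ is the ratio of the Doppler shift to the pulse repetition frequency. The factor $q\sin(\pi/2q)$ takes the values $1,\sqrt2,\frac32,\dots$ and tends to $\pi/2$. So arbitrarily close Doppler ratios can have quite different limiting thresholds. The baseband transformation removes this dependence, which is consistent with the smoother baseband behavior observed numerically in [1].

## 3 Analysis of RPCA for motion separation

We identify a matrix $A$ with the function on $\mathbb R^2$ that equals $A_{ij}$ on the cell $|x-x_i|<\alpha/2$, $|t-t_j|<\beta/2$, and is zero outside the cells. The cells are disjoint. Under this identification $\|A\|_1$ is the $L^1$ norm, and $\|A\|_*$ is the trace norm of the integral operator with this kernel. Inner products and the Frobenius norm $\|\cdot\|_F$ are those of $L^2$.

A set $I$ of rows has measure $|I|=\alpha\,\#I$, and a set $T$ of columns has measure $|T|=\beta\,\#T$. We identify such sets with strips in the plane. We write

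$$
\|A\|_G=\iint_G|A|,\qquad \Omega_a=\{(x,t):|t-x|\le a\}.
$$

### 3.1 Estimates of matrix norms

The first lemma uses the classical fact that integration along diagonals maps trace class kernels to Fourier transforms of integrable functions.

**Lemma 1.** *For every square integrable kernel $Z$ of finite rank, $a>0$ and $0<\theta<1$,*

$$
\|Z\|_{\Omega_a}\le2a\|Z\|_*, \tag{3.1}
$$

$$
\operatorname{Re}\iint_{\Omega_a}Z-\|Z\|_{\Omega_{a/\theta}\setminus\Omega_a}\le(\mathcal C+\theta)\,a\,\|Z\|_* . \tag{3.2}
$$

*Proof.* Let $Z(x,t)=\sum s_kp_k(x)\overline{q_k(t)}$ be a singular value decomposition. By Cauchy–Schwarz, $\int|Z(x,x+u)|\,dx\le\|Z\|_*$ for each $u$. This gives (3.1).

By Plancherel's theorem, $z(u)=\int Z(x,x+u)\,dx$ is the Fourier transform of $\sum s_k\hat p_k\overline{\hat q_k}$. Hence $\|z\|_{\mathcal A}\le\|Z\|_*$. Set

$$
h(u)=\Big(1-\frac{\theta|u|}a\Big)_+\operatorname{Re}\frac{z(u)+z(-u)}2 .
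$$

The triangle has norm one, so $\|h\|_{\mathcal A}\le\|Z\|_*$. Applying (2.1) to $h(a\,\cdot)$ gives

$$
\int_{-a}^ah-\int_{|u|>a}|h|\le\mathcal Ca\|Z\|_* .
$$

The second integral is at most $\|Z\|_{\Omega_{a/\theta}\setminus\Omega_a}$. The first differs from $\operatorname{Re}\iint_{\Omega_a}Z$ by at most $\int_{-a}^a(\theta|u|/a)|z|\le\theta a\|Z\|_*$. ∎

**Lemma 2.** *Let $W_{ij}=h(t_j-y_i)$ for $i\in I$ and $j\in T$, and $W_{ij}=0$ otherwise, where the $y_i$ are arbitrary. Then $\|W\|_*\le\|h\|_{\mathcal A}\sqrt{|I||T|}$.*

*Proof.* With $h=\hat F$, the matrix $W$ is the integral against $F(\xi)\,d\xi$ of the rank one matrices $e^{2\pi\mathrm i\xi y_i}e^{-2\pi\mathrm i\xi t_j}$ on $I\times T$. Each has nuclear norm $\sqrt{|I||T|}$. ∎

For uniform motion, Lemma 2 gives $\|S_0\|_*\le(1+o(1))N$, after discarding negligible tails in the Gaussian case. Inequality (3.1) with small $a$ gives the matching lower bound. This yields $\lambda_{\max}$ in (1.3). The value of $\lambda_{\min}$ is that of a rank one matrix.

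**Lemma 3.** *Let $G$ be the product of a set of rows and a set of columns. For all matrices $H,Z$ with summable entries, $a>0$ and $0<\theta<1$,*

$$
\|S_0-H\|_G-\|S_0\|_G\ge\theta\|H\|_G-(\mathcal C+4\theta)a\|Z\|_*-2\|H-Z\|_{G\cap\Omega_{a/\theta}}-2\|S_0\|_{\Omega_a^c}.
$$

*Proof.* Replace $H$ and $Z$ by zero outside $G$. This does not increase $\|Z\|_*$. Since $S_0\ge0$, the quantity $|S_0-H|-S_0$ is at least $-\operatorname{Re}H$, and also at least $|H|-2S_0$. So the left side is at least $\Delta-2\|S_0\|_{\Omega_a^c}$, where

$$
\Delta=\|H\|_{\Omega_a^c}-\operatorname{Re}\iint_{\Omega_a}H .
$$

Put $r=\|H-Z\|_{\Omega_{a/\theta}}$. By (3.2) and (3.1) respectively,

$$
\Delta\ge-(\mathcal C+\theta)a\|Z\|_*-r,\qquad \Delta\ge\|H\|_1-2\|H\|_{\Omega_a}\ge\|H\|_1-4a\|Z\|_*-2r .
$$

Combine these with weights $1-\theta$ and $\theta$, and use $\mathcal C\ge1$. ∎

### 3.2 RPCA behavior for large weights

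**Proposition 4.** *Let $a\ge1/2$ satisfy $a=o(N)$ and $\mathcal Ca\lambda\ge1+\epsilon$, and let $b=\min_{|u|\le a}f(u)>0$. Then, for any background, $\mathcal E\ge c\,ab$ for large $n$, where $c>0$ depends only on $\epsilon$, $f$ and $X$.*

*Proof.* Choose a real even $h\in C_c^\infty$ with $\|h\|_{\mathcal A}=1$, and a number $\gamma>0$, such that

$$
\ell(h)>\frac{(1+\gamma)\,\mathcal C}{1+\epsilon}.
$$

Since $X'$ is continuous, there is a block $I$ of consecutive rows, with $|I|\ge cN$, on which $x_{i+1}-x_i\le(1+\gamma/2)\alpha$. Let $W_{ij}=b\,h((t_j-x_i)/a)$ for $i\in I$, and zero otherwise. The nonzero columns of $W$ have measure at most $(1+\gamma/2)|I|+O(a)$. By Lemma 2, $\|W\|_*\le(1+\gamma)b|I|$ for large $n$.

Where $|t_j-x_i|\le a$ we have $|W|\le b\le S_0$, so $|S_0-W|-S_0=-W$. Elsewhere this difference is at most $|W|$. Passing from Riemann sums to integrals,

$$
\|S_0-W\|_1-\|S_0\|_1\le-ab|I|\,(\ell(h)-o(1)).
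$$

Since $J(L+W)\ge J(L)$ and $S=S_0-H$,

$$
0\le\lambda^{-1}\|W\|_*+\|S_0-W\|_1-\|S_0\|_1+2\|H\|_1 . \tag{3.3}
$$

Therefore

$$
2\|H\|_1\ge ab|I|\Big(\ell(h)-\frac{1+\gamma}{a\lambda}-o(1)\Big)\ge c\,abN. \qquad∎
$$

**Proof of Theorem 1.** For (b), apply Proposition 4 with $a=(1+\epsilon)^{-1/2}<1$, noting that $\mathcal Ca\lambda\ge\sqrt{1+\epsilon}$.

For (a), let $T$ be the set of nonzero columns of $L_0$, so that $|T|=O(m+1)$. Lemma 2, applied to each target, gives $\|L_0\|_*=O(\sqrt{N(m+1)})$. Take $a=1+\alpha+\beta$, so that $S_0$ vanishes outside $\Omega_a$. Fix $\theta>0$ such that $(\mathcal C+4\theta)a\lambda\le1$ for large $n$.

We have $H=L$ on $T^c$, so Lemma 3 applies with $G=T^c$ and $Z=L$. On $T$ we use $|S_0-H|-|S_0|\ge|H|-2|S_0|$. Together these give

$$
\|S_0-H\|_1-\|S_0\|_1\ge\theta\|H\|_1-\lambda^{-1}\|L\|_*-2\|S_0\|_T .
$$

The inequality $J(L)\le J(L_0)$ now yields

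$$
\theta\|H\|_1\le\lambda^{-1}\|L_0\|_*+2\|S_0\|_T .
$$

Finally $\|S_0\|_T\le2a|T|$. Dividing by $\|S_0\|_1$ proves (a). ∎

### 3.3 Spectral properties of a resolved background

Let $L_0=U\Sigma V^*$ be the reduced singular value decomposition, and set

$$
P=UU^*,\qquad Q=VV^*,\qquad Y=UV^* .
$$

Let $w$ be the step function with values $\sum_kf(t_j-\tau_k)$.

**Lemma 5.** *For a resolved background and large $n$, the matrix $L_0$ has rank $K$ and its nonzero singular values are at least $c\sqrt N$. Moreover,*

$$
P(x,x')=O(1/N),\qquad Q(t,t')=O(w(t)w(t')),\qquad Y(x,t)=O(N^{-1/2}w(t)).
$$

*In the cases of Theorem 2, we also have $\|Y\|_\infty\le(1+o(1))\lambda_-$ and $\|L_0\|_*\sim\sqrt N\|f\|_2\sum|\sigma_k|$.*

*Proof.* Write $L_0=\sqrt N\,\Phi\operatorname{diag}(\sigma)\Psi^*$, where the columns of $\Phi$ are $N^{-1/2}e^{\mathrm i\phi_{ki}}$ and those of $\Psi$ are the sampled pulses $f_{\tau_k}$. The matrix $\Phi^*\Phi$ tends to the identity. The matrix $\Psi^*\Psi$ tends to the Gram matrix of the $f_{\tau_k}$, which is positive definite.

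The nonzero singular values of $L_0/\sqrt N$ are those of

$$
(\Phi^*\Phi)^{1/2}\operatorname{diag}(\sigma)(\Psi^*\Psi)^{1/2}.
$$

If $\mathcal U$ is the unitary polar factor of this matrix, then

$$
Y=\Phi(\Phi^*\Phi)^{-1/2}\,\mathcal U\,(\Psi^*\Psi)^{-1/2}\Psi^* .
$$

Also $P=\Phi(\Phi^*\Phi)^{-1}\Phi^*$ and $Q=\Psi(\Psi^*\Psi)^{-1}\Psi^*$. The first claims follow.

In the cases of Theorem 2 the limiting Gram matrix is $\|f\|_2^2$ times the identity. Hence $\mathcal U\to\operatorname{diag}(\sigma_k/|\sigma_k|)$. Since $w\le1$ in these cases, the remaining claims follow. ∎

Let $T_M$ be the set of columns with $\min_k|t_j-\tau_k|<M$. We write $\delta_M$ for any quantity that tends to zero as $M\to\infty$, uniformly for large $n$. For a compact pulse $w$ vanishes off $T_1$, and we take $M=1$ and $\delta_M=0$.

Put $Z=(1-P)H(1-Q)$, so that $H-Z=HQ+PH(1-Q)$. Lemma 5 gives $\|HQ\|_1=O(\|H\|_1)$ and

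$$
\|HQ\|_{T_M^c}\le\delta_M\|H\|_1,\qquad \|PH(1-Q)\|_G=O(d/N)\|H\|_1 . \tag{3.4}
$$

The second bound holds whenever $G$ meets each line $t=\text{const}$ in measure at most $d$.

We also need two inequalities for the nuclear norm:

$$
\|L_0+H\|_*\ge\|L_0\|_*+\operatorname{Re}\langle Y,H\rangle+\|Z\|_*, \tag{3.5}
$$

$$
\|L_0+W\|_*\le\|L_0\|_*+\operatorname{Re}\langle Y,W\rangle+O(N^{-1/2})\|W\|_F^2\quad\text{if }W=WQ. \tag{3.6}
$$

The first is the usual subgradient inequality, as in [4]. It follows by pairing $L_0+H$ with the sum of $Y$ and the polar factor of $Z$. For the second, write

$$
L_0+W=(U\Sigma^{1/2}+WV\Sigma^{-1/2})(\Sigma^{1/2}V^*).
$$

The nuclear norm of a product is at most half the sum of the squared Frobenius norms of its factors. Expanding and using Lemma 5 gives (3.6).

### 3.4 RPCA behavior between the thresholds

**Proposition 6.** *Let the background be resolved and fix $\theta\in(0,1)$. Suppose that*

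$$
\lambda\ge cN^{-1/2},\qquad \|Y\|_\infty\le(1-\theta)\lambda,\qquad (\mathcal C+4\theta)a\lambda\le1 .
$$

*Then there is a fixed $M$, equal to $1$ for compact pulses, such that for large $n$*

$$
\|H\|_1\le\frac4\theta\big(\|S_0\|_{T_M}+\|S_0\|_{\Omega_a^c}\big).
$$

*Proof.* By $J(L)\le J(L_0)$ and (3.5),

$$
\lambda^{-1}\|Z\|_*+\iint\big(|S_0-H|-S_0-\lambda^{-1}|Y||H|\big)\le0 .
$$

The integral over $T_M$ is at least $\theta\|H\|_{T_M}-2\|S_0\|_{T_M}$.

On $T_M^c$ we have $|Y|\le\delta_M\lambda$. We apply Lemma 3 there, and use (3.4) with $d=2a/\theta=O(\sqrt N)$. The integral over $T_M^c$ is then at least

$$
\theta\|H\|_{T_M^c}-\lambda^{-1}\|Z\|_*-(\delta_M+o(1))\|H\|_1-2\|S_0\|_{\Omega_a^c}.
$$

Add the two bounds and choose $M$ with $\delta_M<\theta/4$. ∎

For fixed $M$ we have $\|S_0\|_{T_M}=O(1)$. For the Gaussian pulse and $a\ge2$ we have $\|S_0\|_{\Omega_a^c}=O(Ne^{-(a-1)^2/2})$. In that case Proposition 6 gives

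$$
\mathcal E=O\big(N^{-1}+e^{-(a-1)^2/2}\big). \tag{3.7}
$$

We shall also use the following consequence of (3.5):

$$
J(L)\ge J(L_0)-(\|Y\|_\infty+\lambda)\|H\|_1 . \tag{3.8}
$$

**Proof of Theorem 2.** (a) Let $\tilde f=\min(f,1-\epsilon/2)$ and $d=\|f-\tilde f\|_1>0$. Then

$$
\|f\|_2-\|\tilde f\|_2=\frac{\int(f-\tilde f)(f+\tilde f)}{\|f\|_2+\|\tilde f\|_2}\ge\frac{(1-\epsilon/2)\,d}{\|f\|_2}.
$$

Let $\tilde L$ be $L_0$ with $f$ replaced by $\tilde f$. By Lemma 5 and the triangle inequality,

$$
J(\tilde L)-J(L_0)\le\sqrt N\sum_k|\sigma_k|\Big(\|\tilde f\|_2-\|f\|_2+\lambda\sqrt N\,d+o(1)\Big)\le-c\sqrt N .
$$

Since $J(L)\le J(\tilde L)$ and $\|Y\|_\infty+\lambda=O(N^{-1/2})$, inequality (3.8) gives $\|H\|_1\ge cN$.

(b) By Lemma 5, Proposition 6 applies with $a=1+\alpha+\beta$ and a small fixed $\theta$. It gives $\|H\|_1\le(4/\theta)\|S_0\|_{T_1}=O(1)$. The right side is zero if no $\tau_k$ lies in $(x_1-2,x_n+2)$.

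Suppose now that $\tau_k\in[x_1,x_n]$. For small fixed $\gamma>0$, let $I$ be the set of rows with $|x_i-\tau_k|\le\gamma$. The increments of $x_i$ are $O(\alpha)$, so $|I|\ge c\gamma$. Let $W_{ij}=\gamma f(t_j-\tau_k)$ for $i\in I$, and zero otherwise. Then $W=WQ$, $\|W\|_1\ge c\gamma^2$ and $\|W\|_F^2\le\gamma\|W\|_1$. By (3.6),

$$
\|L_0+W\|_*\le\|L_0\|_*+(1-\theta+O(\gamma))\lambda\|W\|_1 .
$$

By uniform continuity of $f$, we have $\|W-\gamma S_0\|_I\le(\theta/8)\|W\|_1$ for small $\gamma$. Therefore

$$
\|S_0-W\|_I\le(1-\gamma)\|S_0\|_I+\|W-\gamma S_0\|_I\le\|S_0\|_I-(1-\theta/4)\|W\|_1 .
$$

Thus $J(L_0+W)\le J(L_0)-\theta\lambda\|W\|_1/2$ for small $\gamma$. By (3.8), $\|H\|_1\ge\theta\|W\|_1/4$, which is bounded below.

(c) If $\lambda\to0$, use (3.7) with small $\theta$ and $a=1/((\mathcal C+4\theta)\lambda)\to\infty$. If $\lambda$ is bounded below along a subsequence, apply Proposition 4 there with a large fixed $a$. ∎

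## 4 Conclusions

We determined asymptotically which weights make RPCA separate a moving target from resolved stationary targets when the pulse is compact. Both ends of the necessary range in [1] move inward. The lower end is set by the peak of the pulse. The upper end is set only by its support, through the constant $\mathcal C^+(2)$, and it persists for migrating backgrounds.

For the Gaussian pulse and a resolved background, the weight recommended in [1] lies on a plateau. The error there is a local loss at the crossings, and tuning the weight within the plateau does not change it to leading order.

These results concern noiseless data and one moving target in the regime (1.2). They do not cover pulses with sidelobes of both signs, or a range rate that vanishes within the aperture. The exact value of $\mathcal C^+(2)$ is not determined here.

## Appendix A. Bounds for the extremal constant

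The lower bound in [7, (1.6) and (1.8)], evaluated at $A=2$, gives $\mathcal C>1.22$. The upper bound in [7, (1.8)] is about $1.543$. We improve it by the duality method of that paper.

Let $y=1$ on $[-1,1]$, $y=-1$ for $1<|u|\le1.3$, and $y=0$ elsewhere. Then $\ell(h)\le\int yh\le\|\hat y\|_\infty\|h\|_{\mathcal A}$. In terms of the angular frequency $\nu$,

$$
\hat y=\frac{4\sin\nu-2\sin(1.3\nu)}\nu .
$$

For $\nu\ge4.2$ we have $|\hat y|\le6/4.2<1.43$. For $\pi\le\nu\le4.2$ both sines are nonpositive, so $|\hat y|\le4/\pi$. On $[\pi/2,\pi]$ we have $\hat y\ge-4/\pi$, and on $[0,\pi/2]$ we have $\hat y\ge8/\pi-2.6$.

It remains to bound $\hat y$ from above for $z=\nu^2\le10$. Its Taylor series is

$$
\sum_{k\ge0}(-1)^{k+1}\frac{2(1.3)^{2k+1}-4}{(2k+1)!}\,z^k .
$$

From $k=4$ on, the terms alternate and decrease in modulus, starting with a negative one. Hence

$$
\hat y\le1.4+0.0657z-0.0285z^2+0.0017z^3 .
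$$

This cubic equals $1.4$ at $z=0$ and $0.907$ at $z=10$. Its only local maximum is near $z=1.305$ and is less than $1.442$. Thus $\mathcal C<1.45$.

## Appendix B. The error for the Gaussian pulse

### B.1 Best approximation by stationary pulses

The next lemma is the classical Markov argument for $L^1$ approximation from a Chebyshev system; see [11]. We use the Hobby–Rice theorem [10]: given $K$ real integrable functions on an interval, there is a function with values $\pm1$ and at most $K$ sign changes that is orthogonal to all of them. A change of variable extends this to $\mathbb R$.

**Lemma 7.** *There are points $\xi_1<\dots<\xi_K$ such that, for every $x$, the unique best $L^1$ approximation $g_x\in\mathcal V$ of $f_x$ is its interpolant at these points. In particular, $g_x$ is continuous in $x$ and has Gaussian decay in $x$.*

*Proof.* A nontrivial real combination of $r$ distinct translates of $f$ is $f$ times an exponential sum. By Rolle's theorem it has at most $r-1$ real zeros, counted with multiplicity.

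Let $s$ be the Hobby–Rice function for $f_{\tau_1},\dots,f_{\tau_K}$. Suppose that it has only $r<K$ sign changes. Some nontrivial combination of $r+1$ of these functions vanishes at those $r$ points. It changes sign exactly there, so it is not orthogonal to $s$, a contradiction. Thus $s$ has $K$ sign changes, which we call $\xi_1,\dots,\xi_K$.

The zero count shows that interpolation from $\mathcal V$ at these points is uniquely solvable. Let $g_x=\sum_kf(\xi_k-x)\,l_k$ be the interpolant, where $l_k$ is the Lagrange basis of $\mathcal V$. If $f_x\ne g_x$, their difference changes sign exactly at the $\xi_k$. So in all cases $\pm s(f_x-g_x)=|f_x-g_x|$ for a suitable sign. For $g\in\mathcal V$,

$$
\|f_x-g\|_1\ge\pm\operatorname{Re}\int s\,(f_x-g)=\|f_x-g_x\|_1 .
$$

Equality forces $\pm s(f_x-g)\ge0$. By continuity $f_x-g$ then vanishes at every $\xi_k$, so $g=g_x$. ∎

For $K=1$ we have $\xi_1=\tau_1$, so $g_x=f(x-\tau_1)f_{\tau_1}$ and $\int\|g_x\|_1\,dx=2\pi$.

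### B.2 Proof of Theorem 3

In both parts $\|Y\|_\infty=O(N^{-1/2})=o(\lambda)$.

**Part (b).** For fixed $\gamma\in(0,1)$, Proposition 4 with $a=(1+\gamma)/(\mathcal C\lambda)$ gives

$$
\mathcal E\ge c\exp\Big(-\frac{(1+\gamma)^2}{2\mathcal C^2\lambda^2}\Big).
$$

For the upper bound use (3.7) with $a=1/((\mathcal C+4\theta)\lambda)$. The assumption $\lambda\ge\lambda_G$ says that $1/N\le\exp(-1/(2\mathcal C^2\lambda^2))$. Letting $\gamma$ and $\theta$ tend to zero proves (b).

**Part (a).** Let $a=(1+\epsilon/2)\sqrt{2\log N}$, and fix $\theta>0$ with $(\mathcal C+4\theta)a\lambda\le1-\theta$. Then $\|S_0\|_{\Omega_a^c}\to0$, and Proposition 6 gives $\|H\|_1=O(1)$.

Let $I_M$ be the set of rows with $\min_k|x_i-\tau_k|\le2M$. In the following, $o(1)$ refers to $n\to\infty$ with $M$ fixed. Write $H=A+R$, where

$$
A=HQ,\qquad R=Z+PH(1-Q).
$$

Let $W$ be the restriction of $H^\circ$ to $I_M$. Then $W=WQ$, and $\|W\|_1$ and $\|W\|_F$ are bounded. We compare $J(L)$ with $J(L_0+W)$, using (3.5), (3.6) and $N^{-1/2}=o(\lambda)$. This gives

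$$
\lambda^{-1}\|Z\|_*+\big[\|S_0-H\|_{I_M^c}-\|S_0\|_{I_M^c}\big]+\big[\|S_0-H\|_{I_M}-\|S_0-H^\circ\|_{I_M}\big]\le o(1). \tag{B.1}
$$

*Rows far from the crossings.* On $I_M^c\cap T_M$ we have $|t_j-x_i|>M$, so $S_0$ has mass at most $\delta_M$ there. On this set we use $|S_0-H|-S_0\ge|H|-2S_0$. On $I_M^c\cap T_M^c$ we use Lemma 3 and (3.4). The first bracket in (B.1) is therefore at least

$$
\theta\|H\|_{I_M^c}-(1-\theta)\lambda^{-1}\|Z\|_*-\delta_M-o(1).
$$

*Rows near the crossings.* We have the pointwise inequality

$$
|S_0-H|\ge|S_0-A|+|R|-2\min(|S_0-A|,|R|).
$$

The set $I_M\cap T_{3M}$ has area $O(M^2)$. By Cauchy–Schwarz and (3.4), the integral of $|R|$ over it is at most $O(M)\|Z\|_*+o(1)$. On $I_M\setminus T_{3M}$ the integral of $|S_0-A|$ is at most $\delta_M$, by (3.4) and the decay of $f$. Since $\lambda\to0$, the factor $O(M)$ is eventually less than $\theta/(2\lambda)$. Thus

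$$
\|S_0-H\|_{I_M}\ge\|S_0-A\|_{I_M}+\|R\|_{I_M}-\theta\lambda^{-1}\|Z\|_*-\delta_M-o(1).
$$

Row $i$ of $A$ consists of samples of a function $A_i\in\mathcal V$, and $\alpha\sum_i\|A_i\|_1=O(1)$. Put

$$
e_i=\|f_{x_i}-A_i\|_1-\|f_{x_i}-g_{x_i}\|_1\ge0 .
$$

For $g\in\mathcal V$ the total variation of $f_x-g$ is $O(1+\|g\|_1)$. So replacing the sums over $j$ by integrals costs only $o(1)$. Inserting the two estimates in (B.1), we obtain

$$
\theta\|H\|_{I_M^c}+\|R\|_{I_M}+\alpha\sum_{i\in I_M}e_i\le\delta_M+o(1). \tag{B.2}
$$

*Passage to the limit.* All terms in (B.2) are nonnegative, and $I_M$ increases with $M$. Fix $M$, apply (B.2) with $M'>M$, and let $M'\to\infty$ after $n\to\infty$. This shows that

$$
\|R\|_{I_M}\to0,\qquad \alpha\sum_{i\in I_M}e_i\to0 .
$$

Let $\gamma>0$. Consider the compact set of pairs $(x,g)$ with $\min_k|x-\tau_k|\le2M$, $g\in\mathcal V$ and $\|g-g_x\|_1=\gamma$. By Lemma 7, the function $\|f_x-g\|_1-\|f_x-g_x\|_1$ has a positive minimum $\mu$ on this set. Convexity in $g$ gives

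$$
\|A_i-g_{x_i}\|_1\le\gamma+\gamma e_i/\mu\qquad(i\in I_M).
$$

Since $\gamma$ is arbitrary, $\|A-H^\circ\|_{I_M}\to0$, and hence $\|H-H^\circ\|_{I_M}\to0$.

On $I_M^c$ both $H$ and $H^\circ$ have mass at most $\delta_M+o(1)$, by (B.2) and Lemma 7. Letting $M\to\infty$ proves that $\|H-H^\circ\|_1\to0$.

For uniform motion with $X(0)<0<X(1)$, the norm $\|H^\circ\|_1$ is a Riemann sum converging to $\int\|g_x\|_1\,dx$. Since $\|S_0\|_1\sim\sqrt{2\pi}N$, the formula for $N\mathcal E$ follows. ∎

## Appendix C. The original data matrix

We prove Theorem 4. Write $x_i=x_0+i\alpha$ and

$$
\chi=\frac1{q\sin(\pi/2q)} .
$$

Since $\omega\to\infty$ and $\omega\beta\to0$, we have $\|S_0\|_1\sim(2/\pi)N\|f\|_1$.

The points $\pi/2+\pi k/q$, $k\in\mathbb Z$, divide the line into half-open intervals. Let $\psi_j$ be the midpoint of the one that contains $\omega(t_j-x_0)$. Each interval receives between $r-1$ and $r+1$ columns, where $r=\pi/(q\omega\beta)\to\infty$. Define

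$$
\Gamma_{ij}=\cos(\psi_j-\pi p\,i/q),\qquad \Xi_{ij}=\operatorname{sgn}\Gamma_{ij}.
$$

The zeros of $\psi\mapsto\cos(\psi-\pi p\,i/q)$ are among the division points. Hence $\Xi_{ij}(S_0)_{ij}=|(S_0)_{ij}|$.

### C.1 Weights below the threshold

Add zero rows to the data so that the number of rows is a multiple of $2q$. Partition the entries into blocks, each formed by $2q$ consecutive rows and the columns of $2q$ consecutive intervals. The diameters of the blocks tend to zero. Let $\Pi$ denote averaging over blocks, and let $\circ$ be the entrywise product. We claim that

$$
\|\Pi(\Xi\circ Z)\|_*\le(\chi+o(1))\|Z\|_* \tag{C.1}
$$

uniformly in $Z$.

Keep one column for each interval. Then every block of $\Xi$ becomes the same $2q\times2q$ matrix $\Xi_0$. Since $p$ and $q$ are coprime, $\Xi_0$ is, up to the order and signs of its rows, the circulant matrix generated by $q$ entries $1$ followed by $q$ entries $-1$. The nonzero eigenvalues of that circulant have moduli $2/|\sin(\pi k/2q)|$ with $k$ odd. So $\|\Xi_0\|_{\rm op}=2q\chi$, where operator norms are here unnormalized.

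Let $B$ be constant on blocks, with matrix of block values $B_0$. The matrix $\Xi\circ B$ is obtained from $B_0\otimes\Xi_0$ by repeating each column at most $r+1$ times. Therefore

$$
\|\Xi\circ B\|_{\rm op}\le2q\chi\sqrt{r+1}\,\|B_0\|_{\rm op},\qquad \|B\|_{\rm op}\ge2q\sqrt{r-1}\,\|B_0\|_{\rm op}.
$$

Since $\Pi$ does not increase the operator norm, (C.1) follows by duality.

Let $\Omega$ be the union of the blocks that meet the support of $S_0$. Then $\Omega\subset\Omega_a$ with $a=1+o(1)$. For any $Z$, put $\tilde Z=\Pi(\Xi\circ Z)$. We have

$$
\begin{aligned}
\|S_0-Z\|_1-\|S_0\|_1&\ge\|Z\|_{\Omega^c}-\operatorname{Re}\iint_\Omega\Xi\circ Z\\
&\ge\|\tilde Z\|_{\Omega^c}-\operatorname{Re}\iint_\Omega\tilde Z\\
&\ge\|\tilde Z\|_{\Omega_a^c}-\operatorname{Re}\iint_{\Omega_a}\tilde Z\ \ge\ -\mathcal Ca\|\tilde Z\|_* .
\end{aligned}
$$

The last step is (3.2) with $\theta\to0$. By (3.1), the left side is also at least $\|Z\|_1-4a\|Z\|_*$. Taking a convex combination and using (C.1),

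$$
\|S_0-Z\|_1-\|S_0\|_1\ge\theta\|Z\|_1-(\chi\mathcal C+4\theta+o(1))\|Z\|_* .
$$

In the proof of Theorem 1(a), use this in place of Lemma 3, with $Z$ the restriction of $L$ to $T^c$. The bound on $\|L_0\|_*$ is unchanged, because $\|\cos(\omega\,\cdot)f\|_{\mathcal A}\le1$. This proves the analogue of Theorem 1(a) for $\lambda\le(1-\epsilon)/(\chi\mathcal C)$.

### C.2 Weights above the threshold

Suppose that $\lambda\ge(1+\epsilon)/(\chi\mathcal C)$. Let $a=(1+\epsilon)^{-1/2}$ and $b=\min_{|u|\le a}f(u)$. Choose a real even $h\in C_c^\infty$ with $\|h\|_{\mathcal A}=1$ and $\ell(h)>a\,\mathcal C$. For small $\gamma>0$ set

$$
W_{ij}=\gamma b\,\Gamma_{ij}\,h\big((t_j-x_i)/a\big).
$$

The matrix $\Gamma$ is the average of two rank one matrices with unimodular entries. So Lemma 2 gives $\|W\|_*\le(1+o(1))\gamma bN$.

Where $|t_j-x_i|\le a$ and $|\cos\omega(t_j-x_i)|\ge\gamma$, we have $|W|\le|S_0|$. At these entries,

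$$
|S_0-W|-|S_0|=-\gamma b\,|\Gamma_{ij}|\,h\big((t_j-x_i)/a\big).
$$

The other entries with $|t_j-x_i|\le a$ have measure $O(\gamma)+o(1)$ in each row. At those entries, and wherever $|t_j-x_i|>a$, the difference is at most $|W|$.

In every row, the mean of $|\Gamma_{ij}|$ over a carrier period tends to

$$
\frac1q\sum_{k=0}^{q-1}\sin\frac{\pi(k+1/2)}q=\chi .
$$

Consequently,

$$
\|S_0-W\|_1-\|S_0\|_1\le-\gamma bN\big(a\chi\ell(h)-O(\gamma)-o(1)\big).
$$

We have $1/\lambda\le a^2\chi\mathcal C<a\chi\ell(h)$. For small fixed $\gamma$, inequality (3.3) therefore gives $\|H\|_1\ge cN$. ∎
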